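# The Critical Exponent of Generalized Like-Distance Methods in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castillo, Hernandez and Campos derived a multiplier method from a like-distance that is homogeneous of order $p$. They proved convergence for $p\ge2$ and left other exponents open, in particular $p\le0$. We study all real $p$, for convex programs with a Slater point and a nonempty compact solution set, and with proximal parameters bounded away from zero and infinity. For every sufficiently smooth penalty in their class, the dual values converge to the optimum when $p\le0$. With a logarithmic-quadratic penalty, every $p\in(0,2)$ fails on some program.

The main result is that the exact threshold depends on the number of constraints. The logarithmic-quadratic method reaches the optimal dual value on all programs with a supercoercive objective and $m\ge4$ constraints if and only if $p\notin[1,p_m]$, where $p_m\in(1,2)$ solves $(2-p)p^{m-2}=1$. Thus $p_4$ is the golden ratio. We obtain the corresponding formula for all penalties with power tails. The failures occur for objectives with Lipschitz gradient, under sign constraints, from open sets of initial multipliers.

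**Mathematics Subject Classification:** 90C25, 90C30, 65K05

**Keywords:** multiplier methods, proximal point methods, homogeneous kernels, critical exponent, jamming

## 1 Introduction

Let $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex. The program under study and its dual are

$$(P)\quad f^*=\inf\{f_0(x): f_i(x)\le0,\ i=1,\dots,m\},\qquad\qquad (D)\quad \sup\{d(\mu):\mu\ge0\},$$

where $d(\mu)=\inf_x l(x,\mu)$ and $l(x,\mu)=f_0(x)+\sum_i\mu_if_i(x)$. Two hypotheses are in force throughout:

**(H1)** The solution set of (P) is nonempty and compact.

**(H2)** Some point satisfies all the constraints strictly.

They imply that (D) has a solution, that its value is $f^*$, and that $d$ has compact upper level sets. The following hypothesis is used only where it is mentioned:

**(H3)** $f_0(x)/|x|\to+\infty$ as $|x|\to\infty$.

Castillo, Hernandez and Campos [4] proposed to solve (D) by the iteration

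$$\mu^{k}=\operatorname*{argmin}_{\mu\ge0}\Big\{-d(\mu)+r_k\sum_{i=1}^m(\mu_i^{k-1})^p\,\varphi\big(\mu_i/\mu_i^{k-1}\big)\Big\},\qquad 0<\underline r\le r_k\le\bar r, \tag{1}$$

where $\varphi$ is the conjugate of a shifted penalty function. We say that the method *solves* a program if $d(\mu^k)\to f^*$ for every $\mu^0>0$ and every such sequence $\{r_k\}$. All limit points of $\{\mu^k\}$ then solve (D).

Two values of $p$ are classical. The value $p=1$ gives the $\varphi$-divergence methods, including the exponential multiplier method [13]. Their theory compares $\varphi'$ with a multiple of the logarithm [7, 12]. The value $p=2$ gives the methods of Ben-Tal and Zibulevsky [2] and of Auslender, Teboulle and Ben-Tiba [1]. Silva, Eckstein and Humes [10] proved subsequential convergence for general separable distances under a lower bound on the stepsizes tied to the curvature of the distance. A related family with two exponents is treated in [5]. The theorem of [4] covers $p\ge2$, and that paper lists other exponents, in particular $p\le0$, as open.

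We determine which exponents work. For the logarithmic-quadratic penalties of [1, 2] and $m\ge4$, the answer is as follows.

| Exponent | Solves all programs with $m$ constraints and (H3) | Solves all programs, for all $m$ |
|---|---|---|
| $p\le0$ | yes | yes |
| $0<p<1$ | yes | no |
| $1\le p\le p_m$ | no | no |
| $p_m<p<2$ | yes | no |
| $p\ge2$ | yes | yes |

The last row is the theorem of [4]. The number $p_m>1$ solves $p^{m-2}=p^{m-3}+\dots+p+1$, so that

$$p_4=1.618\ldots,\qquad p_5=1.839\ldots,\qquad p_6=1.927\ldots,\qquad p_m\uparrow2 .$$

For example, under (H3) the exponent $p=1.7$ solves every program with four constraints and fails on one with five. We know of no earlier result in which the convergence of these methods depends on the number of constraints.

The mechanism is simple. In one step, a small multiplier $\mu$ moves to about $\mu^{2-p}$ if its constraint is violated, and to about $\mu^{p}$ if it is slack. If $N$ constraints take turns at being violated, each round multiplies $\ln(1/\mu)$ by $(2-p)p^{N-1}$. When this factor exceeds one, all $N$ multipliers tend to zero although the iterates stay infeasible. Convexity requires one further multiplier to drive the rotation, so $N=m-1$.

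Several tools are borrowed. The route through asymptotic complementarity and feasibility is that of [2, 4, 10]. Comparing a like-distance with a Bregman distance is an idea of [1, 7, 12]. We build convex functions from prescribed subgradients as in [9, §24] and [11]. Other convex counterexamples with prescribed orbits appear in [3], and convergence of affine scaling to a nonoptimal point appears in [8].

Section 2 describes the penalties and defines $p_m$. Section 3 proves convergence and nonconvergence, and ends with the main results, Theorems 3.10 and 3.11. Section 4 contains concluding remarks, and the appendix proves an interpolation lemma.

## 2 The like-distance and the critical exponent

We write $q=p-1$. The letters $c,C$ denote positive constants that do not depend on the iteration, and $\asymp$ means equality up to such factors.

### 2.1 Penalty functions

A *penalty* is a $C^2$ function $\theta$ on $(-\infty,\omega)$, $0<\omega\le\infty$, together with a shift $\tilde y<\omega$, such that:

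1a) $\theta''>0$, $\theta'(u)\to0$ as $u\to-\infty$, and $\theta'(u)\to\infty$ as $u\to\omega$;

2a) $\theta''$ is bounded away from zero on $[0,\omega)$;

3a) $\theta''$ is Lipschitz near $\tilde y$.

Apart from the smoothness requirements, these are the conditions of [4]. Put

$$\Theta(u)=\frac{\theta(u+\tilde y)-\theta(\tilde y)}{\theta'(\tilde y)},\qquad \varphi=\Theta^*,\qquad \psi=\varphi'=(\Theta')^{-1},\qquad\kappa=\psi'(1)>0 .$$

With this $\varphi$, the sum in (1) is the generalized like-distance of [4]. The function $\psi$ is $C^1$ on $(0,\infty)$ with $\psi'>0$. It satisfies $\psi(t)=\kappa(t-1)+O((t-1)^2)$ near $1$ and $\psi(t)=O(t)$ at infinity.

A penalty is *of type* $(\alpha,\beta)$, where $0<\alpha\le1$ and $\beta>0$, if

$$\psi(t)\asymp t^{\alpha}\quad(t\ge2),\qquad\qquad-\psi(t)\asymp t^{-\beta}\quad(0<t\le\tfrac12). \tag{2}$$

**Example 2.1.** The kernels of [1] with $\psi(t)=c_1(t-1)+c_2(1-1/t)$, $c_1,c_2>0$, are of type $(1,1)$. So is the kernel of [2] with $\psi(t)=t-1$ for $t\ge\frac12$ and $\psi(t)=-1/(4t)$ for $t\le\frac12$. We call these penalties *logarithmic-quadratic*. The *exponential* penalty has $\psi(t)=\ln t$ and yields the generalized Kullback–Leibler distance of [4, Example 2.3].

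### 2.2 The critical exponent

The function $q\mapsto\ln(1-q/\alpha)+(m-2)\ln(1+q/\beta)$ on $[0,\alpha)$ vanishes at $0$ and tends to $-\infty$ at $\alpha$. For $m\ge2$ it is strictly concave. If $(m-2)\alpha\le\beta$, it is negative on $(0,\alpha)$. If $(m-2)\alpha>\beta$, it has exactly one positive zero, and it is positive before this zero and negative after it.

In the latter case the *critical exponent* $p_m$ is the unique solution in $(1,1+\alpha)$ of

$$\Big(1-\frac{p-1}{\alpha}\Big)\Big(1+\frac{p-1}{\beta}\Big)^{m-2}=1. \tag{3}$$

It increases to $1+\alpha$ as $m\to\infty$.

### 2.3 Comparison with a Bregman distance

Define

$$\Lambda_e(t)=\int_1^ts^{e-1}\,ds,\qquad D(z,\mu)=\int_z^\mu(s-z)s^{p-2}\,ds\ \ge0$$

for $z,\mu>0$. If $p>0$ we also allow $z=0$. Put $R_1(t)=\psi(t)-\kappa\Lambda_q(t)$ and $R_2(t)=\kappa\Lambda_p(t)-t\psi(t)$. Direct integration gives

$$\kappa\,[D(z,t\mu)-D(z,\mu)]+\mu^q\psi(t)(z-t\mu)=z\mu^qR_1(t)+\mu^pR_2(t). \tag{4}$$

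**Lemma 2.2.**

(a) *On each compact subset of $(0,\infty)$, $|R_1(t)|+|R_2(t)|\le C(t-1)\psi(t)$.*

(b) *If $p>0$ and $t^q=O(\psi(t))$ as $t\to\infty$, then $R_2(t)\le C(t-1)\psi(t)$ for all $t>0$.*

(c) *If $p\le0$, then $z\mu^q\le C(D(z,\mu)+z^p)$ for all $z,\mu>0$.*

*Proof.* (a) Near $1$, both $R_1$ and $R_2$ are $O((t-1)^2)$, while $(t-1)\psi(t)\asymp(t-1)^2$.

(b) For $t\le\frac12$ we have $R_2(t)\le-t\psi(t)\le(t-1)\psi(t)$. For $t\ge2$ we have $R_2(t)\le\kappa t^p/p\le Ct\psi(t)$. Part (a) covers the remaining interval.

(c) By homogeneity we may take $z=1$. If $\mu\ge\frac14$, then $\mu^q\le C$. Otherwise $D(1,\mu)\ge\frac12\int_\mu^{2\mu}s^{p-2}ds=c\mu^q$. ∎

## 3 Methods and theorems

### 3.1 The multiplier method

The primal form of (1) is

$$x^k\in\operatorname*{argmin}_x\Big\{f_0(x)+r_k\sum_{i=1}^m(\mu_i^{k-1})^p\,\Theta\Big(\frac{f_i(x)}{r_k(\mu_i^{k-1})^{q}}\Big)\Big\},\qquad \mu_i^k=\mu_i^{k-1}\,\Theta'\Big(\frac{f_i(x^k)}{r_k(\mu_i^{k-1})^{q}}\Big). \tag{5}$$

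Write $v_i^k=f_i(x^k)$ and $t_i^k=\mu_i^k/\mu_i^{k-1}$. The update in (5) then reads

$$v_i^k=r_k(\mu_i^{k-1})^q\,\psi(t_i^k). \tag{6}$$

**Lemma 3.1.** *Step (5) is well defined, and $\mu^k$ and $v^k$ are uniquely determined. A pair $(x^k,\mu^k)$ with $\mu^k>0$ is an outcome of (5) if and only if (6) holds and $x^k$ minimizes $l(\cdot,\mu^k)$.*

*Proof.* Let $\mathcal L$ be the closure of the function minimized in (5). The tangent lines of $\Theta$ show that $\mathcal L-l(\cdot,\nu)$ is bounded below for each $\nu>0$. A recession direction of $\mathcal L$ is therefore a recession direction of every $l(\cdot,\nu)$, and hence of $f_0,\dots,f_m$. By (H1) it is zero, so a minimizer exists. Since $\theta'\to\infty$ at $\omega$ and (P) is feasible, the arguments of $\Theta$ at a minimizer are interior to its domain. The chain rule gives $0\in\partial_xl(x^k,\mu^k)$.

Conversely, (6) implies $\mathcal L(x)-\mathcal L(x^k)\ge l(x,\mu^k)-l(x^k,\mu^k)$. The inequality is strict unless $f_i(x)=v_i^k$ for all $i\ge1$. This proves sufficiency and uniqueness. ∎

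In particular, for $k\ge1$ and $z\ge0$,

$$d(\mu^k)=f_0(x^k)+\langle v^k,\mu^k\rangle,\qquad d(z)\le d(\mu^k)+\langle v^k,z-\mu^k\rangle. \tag{7}$$

By (6) and (7), $\mu^k$ is the point defined in (1). Set

$$\delta_i^k=v_i^k(\mu_i^k-\mu_i^{k-1})=r_k(\mu_i^{k-1})^p(t_i^k-1)\psi(t_i^k)\ge0,\qquad\delta^k=\sum_i\delta_i^k .$$

**Lemma 3.2.**

(a) *The values $d(\mu^k)$, $k\ge1$, increase to a limit $\bar d\le f^*$. The sequence $\{\mu^k\}$ is bounded and $\sum_k\delta^k<\infty$. Under (H3), $\{x^k\}$ and $\{v^k\}$ are bounded.*

(b) *If $p\ge0$, then $\mu_i^kv_i^k\to0$ for each $i$, and $f_0(x^k)\to\bar d$.*

(c) *If $p\ge0$ and $\limsup\max_iv_i^k\le0$ along a subsequence, then $\bar d=f^*$. The corresponding $x^k$ are bounded and their limit points solve (P).*

*Proof.* (a) Taking $z=\mu^{k-1}$ in (7) gives $\delta^k\le d(\mu^k)-d(\mu^{k-1})$ for $k\ge2$. The upper level sets of $d$ are compact, which gives the first two sentences. Each $f_i$ has an affine minorant, so $f^*\ge l(x^k,\mu^k)\ge f_0(x^k)-C(1+|x^k|)$. This gives the last sentence.

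(b) Fix $\eta\in(0,\frac12)$. If $|t_i^k-1|\ge\eta$, then $|\mu_i^kv_i^k|=\delta_i^k\,t_i^k/|t_i^k-1|\le(1+1/\eta)\delta_i^k$. Otherwise (6) gives $|\mu_i^kv_i^k|\le C\eta$, with $C$ independent of $\eta$. Let $k\to\infty$ and then $\eta\to0$. The limit of $f_0(x^k)$ follows from (7).

(c) By (H1), $f_0,\dots,f_m$ have no common nonzero recession direction, so the subsequence is bounded. Each of its limit points is feasible and has objective value $\bar d\le f^*$. ∎

### 3.2 Convergence results

**Proposition 3.3.** *For every penalty,*

$$f^*-d(\mu^k)=O\big(k^{-1/(1-p)}\big)\ \text{ if }p<0,\qquad f^*-d(\mu^k)=O\big(k^{-1}\ln k\big)\ \text{ if }p=0 .$$

*For $p<0$ the order cannot be improved.*

*Proof.* Since $\{\mu^k\}$ is bounded and $p\le0$, we have $(t_i^k-1)\psi(t_i^k)\le C\delta_i^k$. Hence $t_i^k\to1$, and all these ratios lie in a compact subset of $(0,\infty)$. For $z>0$ put

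$$E_k=1+\sum_i\big[z_i^p+\kappa D(z_i,\mu_i^k)\big].$$

Apply (4) to each coordinate. By Lemma 2.2(a), its right side is at most $C\big(z_i(\mu_i^{k-1})^q+1\big)\delta_i^k$. By Lemma 2.2(c) and (7),

$$E_k+\frac{d(z)-d(\mu^k)}{r_k}\le(1+C\delta^k)E_{k-1},$$

with $C$ independent of $z$. Suppose that $d(z)\ge d(\mu^K)$. Divide by $\prod_{j\le k}(1+C\delta^j)$, which is bounded, and sum over $k\le K$. This gives

$$K\,[d(z)-d(\mu^K)]\le CE_0 ,$$

which is also trivially true if $d(z)<d(\mu^K)$.

Let $z^*$ solve (D), and take $z=(1-\epsilon)z^*+\epsilon\mu^1$ with $0<\epsilon\le1$. Then $d(z)\ge f^*-C\epsilon$ and $c\epsilon\le z_i\le C$. Thus $E_0\le C\epsilon^p$ if $p<0$, and $E_0\le C(1+\ln(1/\epsilon))$ if $p=0$. The choice $\epsilon=K^{-1/(1-p)}$ proves both bounds.

For sharpness, take $f_0(x)=x^2$ and $f_1\equiv-1$, so that $d(\mu)=-\mu$. Since $t^k\to1$, equation (6) gives $(\mu^k)^q-(\mu^{k-1})^q\asymp1$. Hence $\mu^k\asymp k^{-1/(1-p)}$. ∎

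When $p=0$ and $\psi(t)=1-1/t$, iteration (1) is the proximal method with a logarithmic barrier; see [6] for a recent study. Proposition 3.3 needs no such Bregman structure.

**Proposition 3.4.** *Let $0<p<1$ and assume (H3). For every penalty, $\bar d=f^*$, and all limit points of the averages $\bar x^K=\sum_{k\le K}r_k^{-1}x^k\big/\sum_{k\le K}r_k^{-1}$ solve (P).*

*Proof.* Suppose that $|t_i^k-1|\ge\eta>0$ along a subsequence. Since $v^k$ is bounded and $q<0$, equation (6) keeps $\mu_i^{k-1}$ away from zero along it. This contradicts $\delta_i^k\to0$. Hence $t_i^k\to1$.

Now $\kappa\Lambda_q(t)/\psi(t)\to1$ as $t\to1$. Using once more that $v^k$ is bounded, we obtain

$$\frac{v_i^k}{r_k}=\frac\kappa{|q|}\big[(\mu_i^{k-1})^q-(\mu_i^{k})^q\big]+o(1).$$

Therefore $\sum_{k\le K}v_i^k/r_k\le C+o(K)$. By convexity and Lemma 3.2(b), every limit point of the bounded sequence $\bar x^K$ is feasible and has objective value at most $\bar d\le f^*$. ∎

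The next proposition is the sufficiency half of the threshold.

**Proposition 3.5.** *Let $p>1$.*

(a) *If $\psi(t)=O(t^q)$ as $t\to\infty$, then $\limsup_k\max_iv_i^k\le0$.*

(b) *Let the penalty be of type $(\alpha,\beta)$, with $q<\alpha$. Put $a=1-q/\alpha$. Put $b=1+q/\beta$ if (H3) holds, and $b=1+p/\beta$ otherwise. If $ab^{m-2}<1$, then $\liminf_k\max_iv_i^k\le0$.*

*In both cases $\bar d=f^*$.*

*Proof.* The last assertion follows from Lemma 3.2(c).

(a) If $v_i^k>0$, then (6) gives $v_i^k\le C(\mu_i^k)^q$. Hence $(v_i^k)^{p/q}\le C\mu_i^kv_i^k$, and the right side tends to zero.

(b) Suppose instead that for all large $k$ there is an index $h=h(k)$ with

$$v_h^k=\max_iv_i^k\ge\epsilon>0 .$$

By Lemma 3.2(b), $\mu_h^k\to0$. We derive a contradiction in three steps.

*Step 1: the movement of each multiplier.* We claim that $\mu_i^k\ge c(\mu_i^{k-1})^b$ for all $i$ and $k$. For $t_i^k>\frac12$ this follows from boundedness. For $t_i^k\le\frac12$, condition (2) gives

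$$|v_i^k|\ge c(\mu_i^{k-1})^q(t_i^k)^{-\beta},\qquad\delta_i^k\ge c(\mu_i^{k-1})^p(t_i^k)^{-\beta}.$$

Under (H3) we use the boundedness of $v_i^k$, and otherwise that of $\delta_i^k$. This proves the claim.

Put $\ell_i^k=\ln(\bar\mu/\mu_i^k)$. Since $b>1$, a sufficiently large constant $\bar\mu$ gives

$$1\le\ell_i^k\le b\,\ell_i^{k-1}\qquad\text{for all }i,k. \tag{8}$$

For the index $h$ we have $\epsilon\le C(\mu_h^{k-1})^q(t_h^k)^\alpha$, that is, $\ell_h^k\le a\ell_h^{k-1}+C$. As $\ell_h^k\to\infty$,

$$\ell_h^k\le(1+o(1))\,a\,\ell_h^{k-1}. \tag{9}$$

*Step 2: the multiplier of the most violated constraint does not dominate.* We claim that for large $k$,

$$\mu_h^k\le C\sum_{i\ne h}\mu_i^k. \tag{10}$$

If $0$ is not a limit point of $\{\mu^k\}$, this follows from $\mu_h^k\to0$.

If $0$ is a limit point, upper semicontinuity gives $d(0)\ge d(\mu^k)$. Then (7) gives $\langle v^k,\mu^k\rangle\le0$. Taking $z=\mu^1$ in (7) and using Lemma 3.2(b), we also get $\langle v^k,\mu^1\rangle\ge-C$. Since $\mu^1>0$ and $v_h^k\ge\epsilon$, it follows that $-v_i^k\le Cv_h^k$ for all $i$. Hence

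$$v_h^k\mu_h^k\le-\sum_{i\ne h}v_i^k\mu_i^k\le Cv_h^k\sum_{i\ne h}\mu_i^k,$$

which is (10). For $m=1$, inequality (10) is already a contradiction.

*Step 3: a potential that contracts.* Let

$$\Pi_k=\frac{\prod_i\ell_i^k}{\min_i\ell_i^k}=\max_j\prod_{i\ne j}\ell_i^k\ \ge1 .$$

Choose $j\ne h$ that minimizes $\ell_j^k$ among the indices other than $h$. By (10), $\ell_j^k\le\ell_h^k+C$, so $\ell_j^k\le(1+o(1))\min_i\ell_i^k$. The product over $i\ne j$ contains the index $h$ and $m-2$ others. By (8) and (9),

$$\Pi_k\le(1+o(1))\prod_{i\ne j}\ell_i^k\le(1+o(1))\,ab^{m-2}\,\Pi_{k-1}.$$

Thus $\Pi_k\to0$, which is impossible. ∎

**Proposition 3.6.** *If $p>0$ and $t^q=O(\psi(t))$ as $t\to\infty$, then the whole sequence $\{\mu^k\}$ converges. This applies to every penalty when $0<p\le1$, and to penalties of type $(\alpha,\beta)$ when $0<p\le1+\alpha$.*

*Proof.* Let $z$ be a limit point, and put $V_k=\kappa\sum_iD(z_i,\mu_i^k)$. Since $d(z)\ge\bar d$, (7) gives $\langle v^k,z-\mu^k\rangle\ge0$. Choose $\eta>0$ such that $V_{k-1}\le\eta$ implies $\mu^{k-1}\ge z/2$.

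Suppose that $V_{k-1}\le\eta$ and that $k$ is large. For each $i$ with $z_i>0$ we have $(t_i^k-1)\psi(t_i^k)\le C\delta_i^k$, so $t_i^k$ is near $1$. By (4) and Lemma 2.2(a),(b),

$$V_k\le V_{k-1}+C\delta^k .$$

Since $\liminf V_k=0$ and $\sum\delta^k<\infty$, induction from a suitable large index gives $V_k\to0$. Hence $\mu^k\to z$. ∎

### 3.3 Nonconvergence results

Fix a penalty, an exponent $p>0$ and a sequence $\{r_k\}\subset[\underline r,\bar r]$. We say that the method *jams* on a program if the following hold for all $\mu^0$ in a nonempty open set:

- $\mu^k$ converges to a point that does not solve (D), and $\bar d<f^*$;
- $\max_{i\ge1}f_i$ has a positive lower bound on the convex hull of $\{x^k:k\ge1\}$.

The second property means that averaging the primal iterates does not help. The following lemma, proved in the appendix, reduces jamming to the construction of one sequence. Put $N=m-1$.

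**Lemma 3.7.** *There are $\rho,\eta>0$, with $\rho<1$ and depending only on $\psi,p,\underline r,\bar r$, that have the following property. Let $\xi^k\in\mathbb R^N_{++}$ for $k\ge0$, and put*

$$w_i^k=r_k(\xi_i^{k-1})^q\,\psi(\xi_i^k/\xi_i^{k-1}).$$

*Suppose that, for some $\epsilon>0$ and all $j,k\ge1$,*

$$|\xi^k|\le\rho^k,\qquad\langle w^k,\xi^k-\xi^j\rangle\le\eta\rho^{2\min(j,k)},\qquad\sum_iw_i^k\ge\epsilon. \tag{11}$$

*Then the method jams on a program $\min\{f_0(x):x\in\mathbb R^m,\ x_i\le0\text{ for all }i\}$ that satisfies (H1) and (H2), where $f_0$ is convex with Lipschitz gradient. If $\{w^k\}$ is bounded, the program can be chosen to satisfy (H3) as well.*

In the two constructions below we write $\xi_i^k=\exp(-\ell_i^k)$.

**Proposition 3.8.** *Let the penalty be of type $(\alpha,\beta)$, let $(m-2)\alpha>\beta$, and let $1\le p\le p_m$. Then (11) holds for a sequence with $\{w^k\}$ bounded.*

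*Proof.* Put $a=1-q/\alpha$ and $b=1+q/\beta$, so that $ab^{N-1}\ge1$. At step $k$ we choose an index $h$ and a number $\gamma\in\{-K,K\}$, and we set

$$\ell_h^k=a\ell_h^{k-1}-\frac{\gamma+C_0}\alpha,\qquad\ell_i^k=b\ell_i^{k-1}+\frac{\gamma-C_0}\beta\quad(i\ne h). \tag{12}$$

Provided that $\ell_h$ decreases and the other coordinates increase, each by at least $\ln2$, condition (2) gives

$$w_h^k\asymp e^{\gamma+C_0},\qquad-w_i^k\asymp e^{\gamma-C_0}\quad(i\ne h).$$

The implied constants depend only on $\psi,\underline r,\bar r$. Fix $C_0$ so large that $\sum_iw_i^k\ge e^{\gamma}\ge e^{-K}$. We also have $|w^k|\le Ce^K$.

We shall arrange the proviso, together with

$$\ell_i^k\ge c_0(L+Kk)\qquad\text{for all }i,k, \tag{13}$$

for every large $K$ and every $L$ that is large in terms of $K$. Here $c_0>0$ does not depend on $K$ or $L$. This suffices: choosing first $K$ with $c_0K\ge2\ln(1/\rho)$, and then $L$ large, gives (11) with $\epsilon=e^{-K}$.

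*The case $p=1$.* Take $\ell_i^0=L$ and $\gamma=K$, and let $h$ run cyclically through $1,\dots,N$. For large $K$ the proviso holds. In $N$ steps each coordinate gains

$$(N-1)\frac{K-C_0}\beta-\frac{K+C_0}\alpha\ge cK .$$

This gives (13).

*The case $p>1$.* To include the endpoint $p=p_m$, we keep $\ell_1$ much smaller than the other coordinates and make every additive term in (12) favour it. Take weights $W_1=1$ and $W_i=W$ for $i\ge2$, where $W$ is fixed below. Start from $\ell_i^0=W_iL$. At each step choose $h$ to maximize $\ell_h^{k-1}/W_h$. Take $\gamma=-K$ if $h=1$, and $\gamma=K$ otherwise.

Let $K\ge2C_0$. The additive terms in (12) are $O(K)$, and the one in coordinate $1$ is always at least $cK$. Suppose that all $\ell_i^{k-1}$ are sufficiently large compared with $K$. Then the proviso holds, and

$$\ln\ell_i^k=\ln\ell_i^{k-1}+\ln\lambda_i+\Delta_i,\qquad|\Delta_i|\le\frac{C_1K}{\ell_i^{k-1}},\qquad\Delta_1\ge\frac{c_1K}{\ell_1^{k-1}}. \tag{14}$$

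Here $\lambda_h=a$ and $\lambda_i=b$ for $i\ne h$. The constants $C_1\ge c_1>0$ depend only on $\alpha,\beta,p$. Set

$$\Gamma=\ln(b/a),\qquad B=(4N+2)\Gamma,\qquad W=2Ne^{2B}C_1/c_1 .$$

Let $Y^k$ be the vector $(\ln(\ell_i^k/W_i))_i$ with its mean subtracted, and let $S_k=(\prod_i\ell_i^k)^{1/N}$. We prove by induction that

$$|Y^k|\le B,\qquad S_k\ge L+\frac{c_1K}{2N}\,k. \tag{15}$$

This holds for $k=0$. Observe that $|Y^k|\le B$ implies

$$1\le We^{-2B}\le\ell_i^k/\ell_1^k\le We^{2B}\quad(i\ge2),\qquad\ell_1^k\le S_k\le We^{2B}\ell_1^k. \tag{16}$$

Assume (15) at $k-1$. By (16), if $L$ is large in terms of $K$, then (14) applies and $|\Delta|\le\Gamma/(2N)$. Write $Y=Y^{k-1}$. We have

$$Y^k=Y-\Gamma(e_h-\mathbf 1/N)+\Delta',\qquad|\Delta'|\le|\Delta|,$$

where $e_h$ is a unit coordinate vector. Since $Y$ has mean zero, $Y_h=\max_iY_i\ge|Y|/N$. Hence

$$|Y^k|^2\le|Y|^2-\frac\Gamma N|Y|+4\Gamma^2 .$$

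If $|Y|\ge4N\Gamma$, this gives $|Y^k|\le|Y|\le B$. Otherwise $|Y^k|\le|Y|+2\Gamma\le B$.

Next, (14), (16) and the choice of $W$ give $\sum_i\Delta_i\ge c_1K/(2\ell_1^{k-1})$. Since $ab^{N-1}\ge1$ and $\ell_1^{k-1}\le S_{k-1}$,

$$S_k\ge S_{k-1}\exp\Big(\frac{c_1K}{2N\ell_1^{k-1}}\Big)\ge S_{k-1}+\frac{c_1K}{2N}.$$

This proves (15). Together with (16) it gives (13). ∎

For $0<p<1$, Proposition 3.4 forces any counterexample to have unbounded primal iterates. The middle inequality in (11) then requires cancellation between large terms.

**Proposition 3.9.** *Let $0<p<1$. Suppose that the penalty is of type $(\alpha,\beta)$ with $(m-2)\alpha>\beta$, or that it is exponential and $m\ge3$. Then (11) holds for some sequence.*

*Proof.* Put $s=1-p$. In the exponential case put $\alpha=\beta=0$. For $\tau>1$ define

$$A_+=s+\alpha(1-\tau^{1-N}),\qquad A_-=s+\beta(\tau-1).$$

Fix $\tau$ so close to $1$ that $A_+\tau^{N-1}<1$ and, in the power case, $A_+>A_-$. In the exponential case $A_+=A_-=s$.

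Let $k_0$ be large, and define

$$\nu_k=k+k_0,\qquad\tau_k=\tau-1/\nu_k,\qquad\pi_i(k)=(k+i)\bmod N,\qquad\ell_i^k=\nu_k^4\,\tau_k^{\pi_i(k)} .$$

At step $k$, one index $h$ moves from position $N-1$ to position $0$, and each other index advances by one. Thus $w_h^k>0$ and $w_i^k<0$ for $i\ne h$. Put $\gamma_i^k=\ln|w_i^k|$. By (2), or by $\psi=\ln$,

$$\gamma_h^k=s\ell_h^{k-1}+\alpha(\ell_h^{k-1}-\ell_h^k)+O(\ln\nu_k),\qquad\gamma_i^k=s\ell_i^{k-1}+\beta(\ell_i^k-\ell_i^{k-1})+O(\ln\nu_k).$$

As $k_0\to\infty$, uniformly in $k$, it follows that

$$\gamma_h^k/\ell_h^{k-1}\to A_+,\qquad\gamma_i^k/\ell_i^{k-1}\to A_-\quad(i\ne h).$$

Also $\ell_h^{k-1}\ge\tau_{k-1}\ell_i^{k-1}$ for $i\neq h$. So for large $k_0$ there is $\sigma<1$ such that

$$0<\gamma_i^k\le\gamma_h^k-\ln(2N),\qquad\gamma_h^k\le\sigma\nu_k^4 .$$

The first and third conditions in (11) follow, with $\epsilon=1$.

For the second condition, write

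$$\langle w^k,\xi^k-\xi^j\rangle\le w_h^k\xi_h^k+\sum_{i\ne h}T_i,\qquad T_i=|w_i^k|\xi_i^j-\tfrac1Nw_h^k\xi_h^j .$$

The first term is at most $e^{-c\nu_k^4}$. The same bound holds for $T_i$ when $j\ge k-1$.

Now let $j\le k-2$ and $i\ne h$. Put $Q=\max(1,\ell_h^j/\ell_i^j)$ and $\zeta=1/(4\tau\nu_j^2)$. We claim that

$$\gamma_h^k\ge(1+\zeta)\,Q\,\gamma_i^k. \tag{17}$$

Let $e=N-1-\pi_i(k-1)\ge1$, so that $\ell_h^{k-1}/\ell_i^{k-1}=\tau_{k-1}^e$. The difference $\pi_h(j)-\pi_i(j)$ equals $e$ or $e-N$, so $Q\le\tau_j^e$. Moreover,

$$\tau_{k-1}/\tau_j\ge\tau_{j+1}/\tau_j\ge1+2\zeta .$$

Finally, the quotient of $\gamma_h^k/\ell_h^{k-1}$ by $\gamma_i^k/\ell_i^{k-1}$ is at least $1$ in the power case. In the exponential case it is $1+O(\nu_k^{-4}\ln\nu_k)$. This proves (17) for large $k_0$.

If $\gamma_i^k\le(1-\zeta/2)\ell_i^j$, then $T_i\le e^{-\zeta\ell_i^j/2}\le e^{-c\nu_j^2}$. Otherwise, (17) and $(1-\zeta/2)(1+\zeta)\ge1$ give

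$$\gamma_h^k-\gamma_i^k\ge(1-\zeta/2)\big((1+\zeta)Q-1\big)\ell_i^j\ge(Q-1+\zeta/2)\ell_i^j\ge\ell_h^j-\ell_i^j+\ln N,$$

so $T_i\le0$.

In all cases $\langle w^k,\xi^k-\xi^j\rangle\le N\exp(-c\,\nu_{\min(j,k)}^2)$, with $c$ independent of $k_0$. For large $k_0$ this is at most $\eta\rho^{2\min(j,k)}$. ∎

### 3.4 The range of admissible exponents

**Theorem 3.10.** *Let the penalty be of type $(\alpha,\beta)$, and consider the programs with $m$ constraints that satisfy (H1)–(H3).*

(a) *If $(m-2)\alpha>\beta$, the method solves all of them if and only if $p\notin[1,p_m]$, where $p_m$ is given by (3).*

(b) *If $(m-2)\alpha>\beta$ and $p\in[1,p_m]$, then for every prescribed $\{r_k\}\subset[\underline r,\bar r]$ the method jams on one of them, with sign constraints and an objective that has Lipschitz gradient.*

(c) *If $(m-2)\alpha\le\beta$, the method solves all of them for every $p\ne1$.*

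*In the convergent cases of (a) and (c) with $0<p\le1+\alpha$, the whole sequence $\{\mu^k\}$ converges to a solution of (D). In those with $p>1$, a subsequence of $\{x^k\}$ converges to a solution of (P).*

*Proof.* Convergence follows from Proposition 3.3 for $p\le0$, and from Proposition 3.4 for $0<p<1$. For $p\ge1+\alpha$ it follows from Proposition 3.5(a). For the remaining values of $p>1$, Section 2.2 gives $ab^{m-2}<1$, so Proposition 3.5(b) applies.

Part (b), and with it the necessity in (a), follows from Proposition 3.8 and Lemma 3.7. The final assertions follow from Proposition 3.6 and Lemma 3.2(c). ∎

**Theorem 3.11.** *Consider all programs that satisfy (H1) and (H2), with any number of constraints.*

(a) *The method solves all of them, for every penalty, if and only if $p\le0$ or $p\ge2$.*

(b) *With a penalty of type $(\alpha,\beta)$, it solves all of them if and only if $p\le0$ or $p\ge1+\alpha$.*

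(c) *With the exponential penalty, it solves all of them if and only if $p\notin(0,1)$. For each $p\in(0,1)$ it jams on a program with three constraints.*

*Proof.* Proposition 3.3 covers $p\le0$ in all three parts. Proposition 3.5(a) covers $p\ge2$ in (a), $p\ge1+\alpha$ in (b), and $p>1$ in (c).

The case $p=1$ of (c) is classical [13]. It also follows from (4): here $R_1=0$, so taking a dual solution as $z$ and using Lemma 2.2(b) gives $\sum_k(f^*-d(\mu^k))/r_k<\infty$.

The failures in (b) and (c) follow from Lemma 3.7 and Propositions 3.8 and 3.9, since $p_m\uparrow1+\alpha$. The necessity in (a) is part (b) applied to a logarithmic-quadratic penalty. ∎

## 4 Concluding remarks

The restriction $p\ge2$ in [4] is the best possible among positive exponents, if one asks for convergence with every penalty on every program. The exponents $p\le0$ are also safe. Negative ones are slow, however, as the sharp order in Proposition 3.3 shows.

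For a penalty of type $(\alpha,\beta)$ and $1<p<1+\alpha$, the primal subsequence in Theorem 3.10 cannot be replaced by the whole sequence, even when $m=2$. To see this, put $a=1-q/\alpha$ and $b=1+q/\beta$, take $N=1$, and choose $M$ with $ab^M>1$. Starting from a large $\ell^0$, repeat a cycle that multiplies $\ell$ by $b$ for $M$ steps and by $a$ for one step. Then $|w^k|\asymp1$, the first two conditions in (11) hold, and $w^k>0$ once per cycle. Carry out the construction of the appendix without the index $\star$; hypothesis (H1) now follows from $f_0\ge H_1$. The resulting program satisfies (H1)–(H3), and $\limsup_kf_1(x^k)>0$.

Some questions are not settled here.

- Without (H3), and for fixed $m$ with $(m-2)\alpha>\beta$, we prove failure for $0<p\le p_m$. We prove convergence for $1<p<1+\alpha$ when $(1-q/\alpha)(1+p/\beta)^{m-2}<1$. This leaves an interval of exponents undecided.
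- Theorem 3.10(c) leaves out $p=1$.
- For $p\le0$ we make no claim about the primal iterates, or about convergence of the whole dual sequence.
- Our counterexamples are neither linear nor strictly convex programs, and narrower classes may admit more exponents.

## 5 Appendix

*Proof of Lemma 3.7.* We add one multiplier that converges slowly and use its progress to absorb the errors allowed in (11).

*The last coordinate.* For $0<\rho\le\frac12$ put

$$y_k=1+\rho^{k+1},\qquad u_k=r_ky_{k-1}^q\,\psi(y_k/y_{k-1})<0 .$$

Since $|\psi(t)|\asymp1-t$ on $[\frac23,1]$, we have $c_2\rho^k\le|u_k|\le C_2\rho^k$. The constants depend only on $\psi,p,\underline r,\bar r$. Fix

$$\rho=\min\{\tfrac12,\ c_2/(2C_2)\},\qquad\eta=c_2\rho/16 .$$

Then $|u_{k+1}|\le|u_k|/2$. For $k\ge1$ define

$$d_k=-\sum_{i\ge k}\tfrac12(|u_i|+|u_{i+1}|)(y_i-y_{i+1}),$$

so that $d_k\uparrow0$.

For $j\ne k$, expand $d_k-d_j+u_k(y_j-y_k)$ over the intervals $[y_{i+1},y_i]$ between $y_j$ and $y_k$. Every term is nonnegative because $|u_i|$ decreases. Keeping only the term with $i=\min(j,k)$ gives

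$$d_k-d_j+u_k(y_j-y_k)\ge\tfrac12(|u_i|-|u_{i+1}|)(y_i-y_{i+1})\ge2\eta\rho^{2\min(j,k)}. \tag{18}$$

*Affine minorants.* Put

$$\mu^k=(\xi^k,y_k),\qquad x^k=(w^k,u_k),\qquad\mu^\infty=(0,\dots,0,1).$$

Introduce one more index $\star$, with $\mu^\star=(1,\dots,1)$ and $d_\star=\epsilon/2$. For $j\in J=\{1,2,\dots\}\cup\{\star\}$ let $H_j(x)=d_j-\langle\mu^j,x\rangle$.

By (11) and (18), for distinct integers $j,k\ge1$,

$$H_k(x^k)-H_j(x^k)\ge\eta\rho^{2\min(j,k)},\qquad|\mu^j-\mu^k|^2\le5\rho^{2\min(j,k)} .$$

Letting $j\to\infty$ in the first inequality gives $d_k+\langle x^k,\mu^\infty-\mu^k\rangle\ge0$. Adding $\sum_iw_i^k\ge\epsilon$ gives

$$H_k(x^k)-H_\star(x^k)\ge\epsilon/2 .$$

Also $|\mu^\star-\mu^k|^2\le m$. With $\lambda=\min\{\eta/5,\ \epsilon/(2m)\}$ we conclude that, for each $k\ge1$,

$$\inf_{j\in J,\ j\ne k}\Big[H_k(x^k)-H_j(x^k)-\frac\lambda2|\mu^j-\mu^k|^2\Big]>0. \tag{19}$$

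*The objective.* Define

$$g(x)=\sup_{j\in J}\Big[H_j(x)+\frac\lambda2|\mu^j|^2\Big],\qquad f_0(x)=\min_{x'}\Big[g(x')+\frac1{2\lambda}|x-x'|^2\Big].$$

The function $g$ is finite and convex. Its Moreau envelope $f_0$ is therefore convex with Lipschitz gradient. Taking the envelope of each affine piece shows that $f_0\ge H_j$ for all $j\in J$. The choice $x'=x+\lambda\mu^k$ gives

$$f_0(x)\le\sup_{j\in J}\Big[H_j(x)+\frac\lambda2|\mu^j-\mu^k|^2\Big].$$

The slopes $\mu^j$ are bounded, so (19) shows that $f_0=H_k$ in a neighbourhood of $x^k$.

*The program.* Take $f_i(x)=x_i$ for $i=1,\dots,m$. Then (H2) holds. On the feasible set, $f_0(x)\ge H_\star(x)=\epsilon/2+\|x\|_1$. Hence (H1) holds and $f^*\ge\epsilon/2$.

Since $\nabla f_0(x^k)=-\mu^k$, the point $x^k$ minimizes $l(\cdot,\mu^k)$, and $d(\mu^k)=d_k$. Equation (6) holds by construction. By Lemma 3.1, the method started at $\mu^0=(\xi^0,y_0)$ generates exactly these sequences.

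Thus $\bar d=0<f^*$ and $\mu^k\to\mu^\infty$. By (7) and Lemma 3.2(b),

$$d(\mu^\infty)\le d_k-\langle w^k,\xi^k\rangle+u_k(1-y_k)\to0,$$

so $\mu^\infty$ does not solve (D). On the convex hull of the iterates, $\sum_{i<m}f_i\ge\epsilon$.

*Nearby starting points.* For $\tilde\mu^0$ near $\mu^0$, define

$$\tilde x_i=r_1(\tilde\mu_i^0)^q\,\psi(\mu_i^1/\tilde\mu_i^0).$$

This point is near $x^1$, so $\nabla f_0(\tilde x)=-\mu^1$ and $\sum_{i<m}\tilde x_i\ge\epsilon/2$. By Lemma 3.1, the first step from $\tilde\mu^0$ yields $(\tilde x,\mu^1)$, and all later steps are unchanged. Hence the method jams.

Finally, suppose that $\{w^k\}$ is bounded. Add to $f_0$ the squared distance to a ball that contains the closure of $\{x^k\}$ in its interior. All the properties above persist, and (H3) holds. ∎
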